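# Simplex depth from the Helly number of faces

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many questions about the depth of neural networks can be asked about polytopes. Adding support functions corresponds to the Minkowski sum, and taking their maximum corresponds to the convex hull of a union. A network built from these two operations therefore constructs a polytope layer by layer. We use the notation of Valerdi [9]. Polytopes are nonempty, and $\operatorname{conv}\{P,Q\}$ stands for $\operatorname{conv}(P\cup Q)$.

**Definition 1.** *Let $\Delta(0)$ consist of the one-point polytopes. For $m\ge 1$, let $\Delta(m)$ consist of the finite Minkowski sums*

$$\sum_{i=1}^{q}\operatorname{conv}\{P_i,Q_i\},\qquad P_i,Q_i\in\Delta(m-1).$$

*The depth $d(P)$ is the least $m$ with $P\in\Delta(m)$.*

Interest in the depth of simplices comes from a conjecture of Hertrich et al. [7], that a ReLU network needs $\lceil\log_2(n+1)\rceil$ hidden layers to compute $\max\{0,x_1,\dots,x_n\}$. This holds for integer weights [6], but it fails in general [2], and two hidden layers are now known to suffice [5]. Those constructions use subtraction, which Definition 1 does not allow. The main theorem of [9] (Theorem 12 there) says that without subtraction the logarithm is correct: *every $n$-simplex has depth $\lceil\log_2(n+1)\rceil$.*

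The difficulty is the lower bound, of which we know four proofs.

- The first proof in [9] extends an argument of Freyer. It quotes the indecomposability of simplices, proves by separate inductions that depth does not increase under taking faces or affine images, and then inducts on the dimension.
- The second, due to Santos [9, 10], uses the rigidity of triangles to show that a clique in the graph of a Minkowski sum reappears in a summand.
- Bakaev, Brunck and Yehudayoff [3] estimate the corners that a polytope leaves empty in a circumscribed simplex.
- Bakaev and Yehudayoff [4] express the ratio between the sizes of two opposite circumscribed simplices through support functions, and bound it under both operations. Like [3], this also gives inapproximability.

The purpose of this note is to give a simpler proof, which only records which faces meet.

**Definition 2.** *The Helly number $h(P)$ is the least integer $k\ge1$ such that every family of faces of $P$ without a common point has a subfamily of at most $k$ members without a common point.*

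We show that $h$ is at most the maximum under Minkowski sums and at most the sum under convex hulls. The facets of an $n$-simplex give $h\ge n+1$, and the theorem follows. The argument needs no indecomposability, rigidity or measurement of size, and it quotes no earlier result. The complete proof consists of Propositions 3 and 4 and Theorem 5.

The plan of following one quantity through both operations is shared with Santos's proof and with [3, 4]. Helly numbers are classical, and similar rules for products and sums of abstract convexity spaces are known [8, 11]. Our contribution is to apply the Helly number of the faces to depth, which to our knowledge has not been done before.

## 2 Basic properties

A *face* of $P$ is a set $\{x\in P: f(x)=c\}$, where $f$ is linear and $f\le c$ on $P$. The empty set counts as a face, and a nonempty face is the set of maximizers of a linear function. A single point has Helly number $1$, because a family of its faces without a common point must contain the empty face.

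We treat the two operations of Definition 1 in turn.

**Proposition 3.** $h(P+Q)\le\max\{h(P),h(Q)\}$.

*Proof.* Let $k$ be the right-hand side, and let $F_1,\dots,F_r$ be faces of $P+Q$ of which any $k$ or fewer meet. We must show that all of them meet. Each $F_i$ is nonempty, so it is the set of maximizers of a linear function $f_i$. Let $A_i$ and $B_i$ be the sets of maximizers of $f_i$ on $P$ and on $Q$. For $x\in P$ and $y\in Q$, linearity gives

$$x+y\in F_i\iff x\in A_i\ \text{ and }\ y\in B_i. \tag{1}$$

Hence any $k$ or fewer of the faces $A_i$ meet, and since $k\ge h(P)$, they all share a point $x$. Likewise, all the $B_i$ share a point $y$. By (1), $x+y$ lies in every $F_i$. $\square$

**Proposition 4.** $h(\operatorname{conv}\{P,Q\})\le h(P)+h(Q)$.

*Proof.* Take a family of faces of $R=\operatorname{conv}\{P,Q\}$ without a common point. Their intersections with $P$ are faces of $P$, since an inequality valid on $R$ is valid on $P$. We can therefore choose at most $h(P)$ members with no common point in $P$, and similarly at most $h(Q)$ members with no common point in $Q$. The intersection of all the chosen members is a face of $R$ that misses $P\cup Q$. It then contains no vertex of $R$, so it is empty. $\square$

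## 3 Main results

**Theorem 5.** *Every polytope $P$ satisfies $h(P)\le 2^{d(P)}$, and every $n$-simplex $S$ satisfies $d(S)=\lceil\log_2(n+1)\rceil$.*

*Proof.* Points have Helly number $1$. By Propositions 3 and 4, the largest Helly number at most doubles from $\Delta(m-1)$ to $\Delta(m)$. This proves the first claim.

The second claim is trivial for $n=0$, so let $n\ge1$. The $n+1$ facets of $S$ have no common point, but if one is omitted, the others share the vertex opposite to it. Thus

$$n+1\le h(S)\le 2^{d(S)}.$$

Conversely, the convex hull of a list of $2^m$ points lies in $\Delta(m)$, by splitting the list into halves and using induction. Listing the vertices of $S$, with repetitions if necessary, gives $d(S)\le\lceil\log_2(n+1)\rceil$. $\square$

This completes the proof of the main theorem.

Santos's approach also gives a lower bound for any polytope whose graph contains a large clique [9, Theorem 14]. That bound does not follow from Theorem 5, because Helly's theorem gives $h(P)\le\dim P+1$, while cliques can be arbitrarily large in dimension four. For completeness, we derive it from (1). The idea here is Santos's, in the form given in [10]. We only remove the edge-length ratios and the separate base cases.

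**Theorem 6** (Santos [9]). *If $\omega(P)$ is the largest number of pairwise adjacent vertices of $P$, then $\omega(P)\le2^{d(P)}$.*

*Proof.* A point has $\omega=1$, so it suffices to prove the inequalities of Propositions 3 and 4 for $\omega$.

Every vertex of $\operatorname{conv}\{P,Q\}$ lies in $P$ or in $Q$, and a vertex or edge contained in one of these polytopes is a face of it. Hence $\omega(\operatorname{conv}\{P,Q\})\le\omega(P)+\omega(Q)$.

Now let $K$ be a clique of $P+Q$ with $|K|\ge2$. By (1), each $v\in K$ is a sum $x_v+y_v$ of vertices of $P$ and $Q$. For distinct $u,v\in K$, applying (1) to the edge $[u,v]$ gives a face $A$ of $P$ with $x_u,x_v\in A$ and $A+y_u\subseteq[u,v]$. So $x_u$ and $x_v$ either coincide or span an edge parallel to $[u,v]$.

Suppose they coincide. For any other $w\in K$, the vector $x_w-x_u=x_w-x_v$ is a multiple of both $w-u$ and $w-v$. No three vertices are collinear, so this vector is zero. Thus the points $x_v$ either all coincide or form a clique of size $|K|$ in $P$. The same holds for the points $y_v$ in $Q$. Since $|K|\ge 2$, the two families cannot both collapse to a point, and $|K|\le\max\{\omega(P),\omega(Q)\}$. $\square$

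## 4 Concluding remarks

Propositions 3 and 4 do not mention depth, so they apply to other architectures. If each convex hull may have $r\ge2$ arguments, then $m$ layers give $h\le r^m$, and the $n$-simplex has depth $\lceil\log_r(n+1)\rceil$. If one of the two arguments must be a point, as in input convex ReLU networks, then $m$ layers give $h\le m+1$. The $n$-simplex then needs $n$ layers, which recovers a lower bound of Bakaev et al. [1].

The inequality in Proposition 3 can be strict. A triangle $T$ has Helly number $3$, while the hexagon $T+(-T)$ has Helly number $2$. Adding a polytope can therefore erase the obstruction. This is why the argument does not extend to general ReLU networks, which may represent a simplex $S$ through an identity $S+P=Q$ with $P$ and $Q$ of small depth [2, 5].
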